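# Minimizing Replacement Misses on Planar and Well-Shaped Grids by Layered Sweeps

Claude

*Autonomous unpublished manuscript*

Frumkin and Van der Wijngaart showed that a first-order operator on a bounded-degree planar grid ($d=2$) or a $d$-dimensional starry grid with $N$ vertices can be evaluated with $O(NS^{-1/d})$ replacement loads in a cache of $S$ words. We improve this exponent for caches with least-recently-used replacement and at least 100 lines, letting the vertex ordering and the memory layout depend on the cache. If the cache has two or more sets, and in particular if it is direct-mapped, then $O(NS^{-1/(d-1)}+S)$ replacement misses suffice. This holds for bounded-degree planar grids and for well-shaped triangulations of convex bodies of dimension $d\ge3$. For starry grids neither the second set nor the additive term is needed. For fixed line length and large grids the bound is optimal. In a fully associative cache of fixed line length the answer is different: the worst large well-shaped triangulations of dimension $d\ge3$ need $\Theta(NS^{-d/(d^2-d+1)})$ replacement misses. Thus in three dimensions the exponent $1/3$ becomes exactly $3/7$ with one cache set, and exactly $1/2$ with any larger number.

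## 1. Introduction

The usual way to evaluate a local operator on an unstructured grid is to cut the grid into pieces that fit in the cache and to process them in turn. Only values on the boundaries of the pieces are fetched twice. This gives the bound $O(NS^{-1/d})$ of [7]. The same exponent governs the later layouts of well-shaped meshes in [1], and we know of no better published bound for such meshes.

It is remarked in [7] that this order cannot be improved. The lower bound proved there, however, uses sets whose *boundary* has order $S$, and it yields only $NS^{-1/(d-1)}$. On structured grids the smaller order is attained by sweeping through regions much larger than the cache [8, 10]. We construct such sweeps for unstructured grids.

Let $\rho(G)$ be the least number of replacement misses of a first-order operator on $G$, over all orderings and layouts. Graded grids, defined in Section 2, include starry grids and well-shaped triangulations of convex bodies.

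**Main Theorem.** *Consider a least-recently-used cache of $S$ words, with $z$ sets, line length $w$, and at least 100 lines.*

*(a) If $z\ge2$, and $G$ is a bounded-degree planar grid ($d=2$) or a graded grid of dimension $d\ge3$, then $\rho(G)=O(NS^{-1/(d-1)}+S)$.*

*(b) For every $z$, a starry grid of dimension $d\ge2$ has $\rho(G)=O(NS^{-1/(d-1)})$.*

*(c) For every $z$, a graded grid of dimension $d\ge3$ has $\rho(G)=O(NS^{-d/(d^2-d+1)})$.*

*(d) Let $w$ be fixed. The bounds (a) and (b) are sharp on cubic structured grids with $N\ge CS^{d/(d-1)}$, for a constant $C$. If $z=1$, the bound (c) is sharp on some arbitrarily large well-shaped triangulations of a cube.*

The constants in (a)–(c) do not depend on the cache. The layouts are permutations of the array, with no padding or copying.

We begin by translating cache misses into properties of vertex orderings. We then treat starry grids, and order graded grids by a random projection. Next we prove a Layering Theorem, which sweeps a grid by almost disjoint cuts, each of the order given by the separator theorem. One half of the cache follows this sweep, and the other half works inside the current layer. Lastly, we build a triangulation that a single cache set cannot handle as efficiently.

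## 2. Caches, Orderings and Grids

*Computations.* A grid is a graph $G=(V,E)$ with $N$ vertices and maximum degree $\Delta$. The array $q=Ku$ is computed in $N$ steps, following an ordering of $V$. The step of $x$ requests $u$ once at $x$ and once at each neighbor of $x$. There are no other requests, and only $u$ occupies the cache, as in [7]. A *layout* is a bijection from $V$ to the addresses $0,\dots,N-1$.

*Stretch.* The *lifetime* of a vertex is the smallest interval of steps containing its own step and those of its neighbors. The *stretch* of an edge is the distance between the steps of its ends. We write $\lambda_b(G)$ for the minimum, over all orderings, of the number of edges of stretch greater than $b$.

*Cache model.* The cache has $z$ sets, each holding $a$ lines of $w$ words, so $S=awz$. We assume $az\ge100$. The $j$-th line of memory belongs to cache set $j\bmod z$. A full set evicts its least recently used (LRU) line. The cache is direct-mapped if $a=1$ and fully associative if $z=1$.

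*Misses and loads.* A *replacement miss* is a miss other than the first request for a line. A *replacement load* is a request for a word that has been out of the cache at some time since its previous request. Each replacement miss accounts for at most $w$ replacement loads. We prove upper bounds for misses and lower bounds for loads, so for fixed $w$ every bound applies to both.

*Graded grids.* A grid with vertices in $\mathbb R^d$ is *graded* if there are pairwise disjoint open balls $B(v,\delta(v))$, $v\in V$, such that every edge $xy$ satisfies
$$|x-y|\le c_0\min(\delta(x),\delta(y)).$$
These are essentially the density graphs of Miller and Vavasis [13]. Their degree is bounded, by a volume argument. The *starry* grids of [7] are those for which $\delta$ can be taken constant.

A triangulation is *well-shaped* if its simplices have bounded aspect ratio. A well-shaped triangulation of a convex body is graded. Indeed, the simplices at a vertex $v$ are bounded in number and comparable in size, and the segment from $v$ to any other vertex reaches the face opposite to $v$ in one of them.

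*Constants.* The constants $c,C$, and those implied by $O(\cdot)$, depend only on $d$, $\Delta$ and $c_0$. In lower bounds they may also depend on $w$. In upper bounds we may assume that $S$ is large, since $\rho(G)\le(\Delta+1)N$.

## 3. Bounds on Cache Misses in Terms of Orderings

### 3.1. Lower Bounds

The first bound is known [7, 8, 10] and holds for every replacement policy. We recall its proof.

**Lemma 1.** *A cubic $d$-dimensional grid with $N\ge CS^{d/(d-1)}$ requires $\Omega(NS^{-1/(d-1)})$ replacement loads.*

*Proof.* By the isoperimetric inequality [2], there is $m=O(S^{d/(d-1)})$, with $m\le N/2$, such that any set of $m$ vertices has at least $3S$ members with a neighbor outside it. Cut the ordering into segments of $m$ steps. In each full segment, $3S$ of its own words are also requested outside it. At most $2S$ of these are in the cache at its beginning or its end. Each of the others suffers a replacement load. The total is at least $S\lfloor N/m\rfloor$. ∎

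**Lemma 2.** *If $z=1$, every computation has at least $\lambda_b(G)/\Delta$ replacement loads, where $b=w(\Delta+1)S$.*

*Proof.* Suppose $u(v)$ suffers no replacement load. Then its line stays in the cache from the first request for $u(v)$ to the last. In this period, consecutive requests for the line are at most $S$ steps apart, because $S$ intervening steps would request $S$ distinct words of other lines and evict it. The line receives at most $w(\Delta+1)$ requests altogether. Hence every edge at $v$ has stretch at most $b$. ∎

### 3.2. Construction of Layouts

We first show that a few irregular requests do little harm when half of each cache set is kept in reserve.

**Lemma 3.** *Declare $s$ requests stray and the others regular. Suppose that each memory line has a window, a possibly empty interval of steps containing all its regular requests. Suppose also that*

$(*)$ *the window of each line meets the windows of at most $\lceil a/2\rceil$ lines of its cache set, itself included.*

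*Then there are at most $2s$ replacement misses.*

*Proof.* Consider two consecutive regular requests for a line, the second of which is a miss. Between them, $a$ other lines of the set were requested, at most $\lceil a/2\rceil-1$ of them regularly. So this gap contains at least $\lceil a/2\rceil$ stray requests to the set. By $(*)$, a stray request lies in at most $\lceil a/2\rceil$ gaps of its set. Hence there are at most $s$ misses of this kind.

Every other miss is stray or is the first regular request for its line. Subtracting one cold miss per line gives the claim. ∎

**Lemma 4.** *Fix an ordering and a partition of $V$ into $p$ classes, where either $p=1$, or $p=2$ and $z\ge2$. Call a vertex short if its lifetime contains the steps of at most $S/100$ vertices of its own class. If all but $M$ vertices are short, then $\rho(G)=O(M)$ for $p=1$, and $\rho(G)=O(M+S)$ for $p=2$.*

*Proof.* List each class in the given order and cut the list into blocks of $w$ vertices. Give each class its own $z'=\lfloor z/p\rfloor\ge z/3$ cache sets, and deal its blocks to them cyclically.

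Let the window of a block be the smallest interval containing the steps of its vertices and the lifetimes of its short vertices. It contains at most $w+2S/100\le 3S/100$ steps of the class. If the windows of blocks $j<j'$ of one class meet, then $(j'-j)w\le6S/100$, so $j'-j<az'/4$. A window therefore meets fewer than $a/2$ other windows of its cache set, and $(*)$ holds.

For $p=1$, store the vertices in the order of evaluation. The blocks are then the memory lines. Apply Lemma 3, declaring stray the requests for vertices that are not short.

For $p=2$, the cache sets have received unequal numbers of blocks, while the addresses $0,\dots,N-1$ guarantee only $Q=\lfloor N/(wz)\rfloor$ lines to each. Discard the incomplete blocks and at most $z$ others, so that at most $zQ$ remain. Initially call every set unfinished. We keep the average number of blocks in the unfinished sets at most $Q$.

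Suppose an unfinished set $\sigma$ has more than $Q$ blocks. Then another unfinished set $\sigma'$ has fewer than $Q$. List the blocks of both by the starting steps of their windows, and exchange $\sigma$ and $\sigma'$ for all blocks from the $j$-th on. As $j$ varies, the number of blocks in $\sigma$ moves by unit steps from below $Q$ to above $Q$. Choose $j$ so that it equals $Q$, and declare $\sigma$ finished.

Now discard those of the first $j-1$ blocks whose windows contain the starting step of the $j$-th. By $(*)$ there are at most $2a$ of them. The remaining early windows are disjoint from the late ones, so $(*)$ still holds.

After at most $z$ such exchanges no set has more than $Q$ blocks, and $O(awz)=O(S)$ words have been discarded. Store each surviving block in a memory line of its cache set, and put the discarded words at the remaining addresses. Apply Lemma 3, declaring the requests for discarded words stray as well. ∎

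With one class, a vertex is short if all its edges have stretch at most $S/300$. Thus, for every $z$,
$$\rho(G)=O(\lambda_{S/300}(G)).\tag{1}$$

## 4. Unstructured Grids

### 4.1. Sweeping Starry Grids

Here the sweep used for structured grids needs little change.

**Theorem 5.** *A starry grid of dimension $d\ge2$ has $\lambda_b(G)=O(Nb^{-1/(d-1)})$.*

*Proof.* We may assume that $b$ is large. Let $L$ be the length of the longest edge. Cut space into prisms parallel to the last axis, using a randomly shifted cubic lattice of side $pL$ in the other coordinates. An edge is cut with probability at most $(d-1)/p$.

Process the prisms in turn, sorting each by the last coordinate. The vertices that come between the ends of an uncut edge lie in a $pL\times\dots\times pL\times L$ box, so there are $O(p^{d-1})$ of them. Take $p=cb^{1/(d-1)}$. ∎

Together with (1), this proves part (b) of the Main Theorem.

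### 4.2. Cutoff Functions and Overlapping Cut Trees

For a function $\varphi$ on $W\subset V$, let $\operatorname{osc}_e\varphi$ be the largest difference between its values on $e\cap W$, or zero if this set is empty. We say that $G$ *has cutoffs in dimension $d$* if every $W$ with $|W|\ge2$ admits a function $\varphi:W\to[0,1]$ such that
$$|\varphi^{-1}(0)|\ge c|W|,\qquad|\varphi^{-1}(1)|\ge c|W|,\qquad\sum_e(\operatorname{osc}_e\varphi)^d\le C.\tag{2}$$
This definition, and the cut tree below, also make sense for a hypergraph in which each vertex lies in at most $\Delta$ edges.

**Lemma 6.** *Graded grids in $\mathbb R^d$ have cutoffs in dimension $d$. Bounded-degree planar grids have cutoffs in dimension 2.*

*Proof.* We use the smallest-ball argument of Har-Peled [9]. In the planar case, Koebe's theorem [11] represents the vertices by discs with disjoint interiors, adjacent vertices by tangent discs. We place each vertex at the center of its disc.

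Let $D$ balls of radius $1/2$ cover a ball of radius 2. If $|W|\le2D$, take for $\varphi$ the indicator of one vertex. Otherwise let $B(o,R)$ be a smallest closed ball containing at least $|W|/(2D)$ points of $W$. Then $R>0$, and $B(o,2R)$ contains fewer than $|W|/2$ points. Put
$$\varphi(x)=\min\bigl(1,\max(0,|x-o|/R-1)\bigr).$$
The first two conditions in (2) hold.

In a graded grid, an edge of nonzero oscillation has an end $x$ in $B(o,2R)$, and its oscillation is at most $c_0\min(\delta(x),R)/R$. The balls of radii $\min(\delta(x),R)$ around these ends are disjoint and lie in $B(o,3R)$. Comparing volumes gives the third condition.

In the planar case, consider a disc of radius $r$ that meets $B(o,2R)$. The oscillation of $\varphi$ on it is at most $2\min(r,R)/R$, and it contains a disc of radius $\min(r,R)$ lying in $B(o,4R)$. Comparing areas,
$$\sum_{\text{discs}}(\text{oscillation of }\varphi\text{ on the disc})^2\le64.\tag{3}$$
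The oscillation on an edge is at most the sum of those on its two discs, and the degree is bounded. ∎

Let $g(\tau)$ count the edges containing vertices $x,y\in W$ with $\varphi(x)\le\tau<\varphi(y)$. At most $\Delta|W|$ edges meet $W$, so Hölder's inequality gives
$$\int_0^1g(\tau)\,d\tau=\sum_e\operatorname{osc}_e\varphi\le C|W|^{1-1/d}.\tag{4}$$
This recovers the usual covering by recursive cuts.

**Lemma 7.** *If $G$ has cutoffs in dimension $d$ and $m\ge1$, then $V$ can be partitioned into at most $2N/m+1$ pieces of size at most $m$, with $O(Nm^{-1/d})$ edges between pieces.*

*Proof.* Split each $W$ with $|W|>m$ at a level $\tau\in(0,1)$ with $g(\tau)\le C|W|^{1-1/d}$, and charge $C|W|^{-1/d}$ to each of its vertices. Sizes shrink by a factor $1-c$ or better, so each vertex pays $O(m^{-1/d})$. Finally, merge pieces of size at most $m/2$ until at most one such piece is left. ∎

We also need a recursion in which the two sides overlap. For $U\subset V$, an integer $p\ge1$ and a number $s\ge1$, the *cut tree* $T(U,p,s)$ has root $U$. A node with at most $s$ vertices is a leaf. At any other node $W$, take a cutoff $\varphi_W$. Among the $p$ intervals $(j/p,(j+1)/p)$ choose one, $I_W=(\alpha,\beta)$, such that

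- the *band* $\varphi_W^{-1}(I_W)$ has at most $3|W|/p$ vertices, and
- the mean of $g$ over $I_W$ is at most $3C|W|^{1-1/d}$, with $C$ as in (4).

This is possible because each condition excludes fewer than a third of the intervals. The children of $W$ are $W_0=\{\varphi_W<\beta\}$ and $W_1=\{\varphi_W>\alpha\}$. They intersect in the band, and
$$c|W|\le|W_0|,|W_1|\le(1-c)|W|,\qquad|W_0|+|W_1|\le(1+3/p)|W|.\tag{5}$$

### 4.3. Ordering of Graded Grids

By (1), part (c) of the Main Theorem follows from the next result.

**Theorem 8.** *If a grid $G$ has cutoffs in dimension $d\ge3$, then $\lambda_b(G)=O(Nb^{-d/(d^2-d+1)})$.*

We deduce it from the following proposition.

**Proposition 9.** *Let an $n$-vertex grid have cutoffs in dimension $d\ge3$, and let $1\le k\le n^{1/d}$. Then in some ordering only $O(k^d)$ edges have stretch greater than $C_1n/k$, where $C_1\ge1$ is a constant.*

*Proof of Theorem 8.* We may assume $b\ge C_1$. Apply Lemma 7 with $m=(b/C_1)^{d^2/(d^2-d+1)}$. A piece with $n\le b$ vertices may be ordered arbitrarily. For a larger piece put $k=C_1n/b$. Since $n^{1-1/d}\le m^{1-1/d}\le b/C_1$, we have $1\le k\le n^{1/d}$. Moreover,
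$$k^d\le n\,m^{d-1}(C_1/b)^d=n\,m^{-1/d}.$$
Concatenating the orderings given by Proposition 9 leaves $O(Nm^{-1/d})$ edges of stretch greater than $b$. ∎

To prove the proposition we map the grid to a Euclidean space so that edges are short and the vertices are well spread.

**Lemma 10.** *Let an $n$-vertex grid have cutoffs in dimension $d$, and let $1\le t\le n$. There is a map $\Phi$ from its vertices to unit vectors such that*
$$\sum_{xy\in E}|\Phi(x)-\Phi(y)|^d=O(t^{1.1}),$$
*and $\Phi(x)\perp\Phi(y)$ for all but $O(n^2t^{-0.9})$ ordered pairs $(x,y)$.*

*Proof.* Use the tree $T(V,p,n/t)$, with a constant $p$ such that $(1-c)^{0.05}(1+3/p)\le1$. By (5),
$$|W_0|^{1.05}+|W_1|^{1.05}\le|W|^{1.05}.$$
Every leaf has at least $cn/t$ vertices. So there are $O(t^{1.05})$ nodes, and the depth is $h=O(\log2t)$.

At a leaf put $\Phi_W=1\in\mathbb R$. At any other node, let $\theta_W$ be $0$ where $\varphi_W\le\alpha$, be $\pi/2$ where $\varphi_W\ge\beta$, and be linear in $\varphi_W$ in between. Put
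$$\Phi_W=\cos\theta_W\,\Phi_{W_0}\ \oplus\ \sin\theta_W\,\Phi_{W_1},$$
where a term with zero coefficient is the zero vector. Let $\Phi=\Phi_V$. Vertices that share no leaf have orthogonal images, so at most $O(t^{1.05})(n/t)^2$ pairs are not orthogonal.

For $x,y\in W$, write $D_W=|\Phi_W(x)-\Phi_W(y)|^2$, $\theta=\theta_W(x)$ and $\theta'=\theta_W(y)$. Then
$$D_W=2-2\cos(\theta-\theta')+\cos\theta\cos\theta'\,D_{W_0}+\sin\theta\sin\theta'\,D_{W_1}.$$
The last two coefficients are nonnegative and have sum at most 1. By induction, $D_V\le h\max_W|\theta_W(x)-\theta_W(y)|^2$, the maximum being over inner nodes containing $x$ and $y$. By (2), the sum over the edges is $O(h^{d/2}t^{1.05})=O(t^{1.1})$. ∎

*Proof of Proposition 9.* For $0\le j\le\log_2k$, let $\Phi_j$ be the map of Lemma 10 with $t=2^{5j/2}\le n$. Put $\Psi=\bigoplus_j2^{-j}\Phi_j$. By Minkowski's inequality, and since $d>11/4$,
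$$\Bigl(\sum_{xy\in E}|\Psi(x)-\Psi(y)|^d\Bigr)^{1/d}\le C\sum_j2^{-j}\,2^{11j/(4d)}=O(1).\tag{6}$$
If $|\Psi(x)-\Psi(y)|\le2^{-j}$, then $\Phi_j(x)$ and $\Phi_j(y)$ are not orthogonal. Hence, for every $r\ge1/k$, the proportion of pairs with $|\Psi(x)-\Psi(y)|\le r$ is $O(r^{9/4})$.

Let $f(x)$ be the inner product of $\Psi(x)$ with one standard Gaussian vector, and put $\chi(\xi)=n^{-1}\sum_xe^{i\xi f(x)}$. For $1\le|\xi|\le k$,
$$\mathbb E|\chi(\xi)|^2=\frac1{n^2}\sum_{x,y}e^{-\xi^2|\Psi(x)-\Psi(y)|^2/2}\le C\sum_{l\ge0}e^{-l^2/2}\Bigl(\frac{l+1}{|\xi|}\Bigr)^{9/4}=O(|\xi|^{-9/4}).$$
Since $|\chi|\le1$ and $9/8>1$, it follows that $\mathbb E\int_{-k}^k|\chi|=O(1)$. By (6), the expected number of edges with $|f(x)-f(y)|>1/k$ is $O(k^d)$. Fix $f$ for which both quantities are at most three times their expectations.

Esseen's inequality [5] states that a probability measure with characteristic function $\chi$ gives mass at most $(C/k)\int_{-k}^k|\chi|$ to each interval of length $1/k$. So $f$ maps $O(n/k)$ vertices into each such interval. Sort the vertices by $f$. ∎

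### 4.4. Layered Sweeps with Two Cache Sets

Part (a) rests on the following theorem. An edge *crosses wall $i$* of an integer-valued function $f$ if it contains vertices $x,y$ with $f(x)\le i<f(y)$.

**Theorem 11 (Layering Theorem).** *Let a bounded-degree grid or hypergraph with at most $m$ vertices have cutoffs in dimension $d\ge2$. For each integer $k$ with $1\le k\le m$, there is an integer-valued function $f$ on the vertices such that*

1. *each layer $f^{-1}(i)$ has $O(m/k)$ vertices;*
2. *each wall is crossed by $O(m^{1-1/d})$ edges;*
3. *only $O(k^{2d+1})$ edges have $\operatorname{osc}_ef\ge2$.*

Ordinary recursive bisection gives the first two properties, but its walls share most of their edges. The third property lets an LRU cache forget one wall as it moves on to the next.

*Proof.* Use the tree $T(V,k,m/k)$. If the root is a leaf, take $f$ constant. Otherwise the depth is $O(\log2k)$, so by (5) the sizes of the leaves sum to at most $(1+3/k)^{O(\log2k)}m=O(m)$. Each leaf has at least $cm/k$ vertices, so there are $J=O(k)$ leaves. Number them from left to right, with $W_0$ to the left of $W_1$. Let $l_W,\dots,r_W$ be the numbers of the leaves under $W$.

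Let $W$ be an inner node. The levels $\tau\in I_W$ with $g(\tau)\le6C|W|^{1-1/d}$ have measure at least $1/(2k)$. A maximal subset of them with mutual distances at least $1/(4kJ)$ therefore has at least $J$ elements. Choose from it increasing levels $\tau_i$, $l_W\le i<r_W$, and put
$$\psi_W(x)=l_W+\#\{i:\tau_i<\varphi_W(x)\}.$$
Then $\psi_W=l_W$ outside $W_1$, and $\psi_W=r_W$ outside $W_0$. Each wall of $\psi_W$ is crossed by $O(|W|^{1-1/d})$ edges. If $\operatorname{osc}_e\psi_W\ge2$, then $\operatorname{osc}_e\varphi_W\ge1/(4kJ)$. By (2), this happens for $O(k^{2d})$ edges.

We define $f_W:W\to[l_W,r_W]$ from the leaves up. At a leaf it is the number of the leaf. At an inner node, with $s=r_{W_0}$, put
$$f_W(x)=\begin{cases}\max(\psi_W(x),f_{W_0}(x))&\text{if }\psi_W(x)\le s,\\ \min(\psi_W(x),f_{W_1}(x))&\text{if }\psi_W(x)>s.\end{cases}$$
In the first case $x\in W_0$ and $f_W(x)\le s$. In the second, $x\in W_1$ and $f_W(x)>s$. Let $f=f_V$.

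*Layers.* A vertex outside the band of $W$ lies in just one child, and $f_W$ agrees there with the function of that child. So $f^{-1}(i)$ is contained in leaf $i$ together with the bands of its ancestors. The sizes of these ancestors decrease geometrically, which gives property 1.

*Walls.* Suppose $f_W(x)\le i<f_W(y)$. If $i\le s$, then $\psi_W(x)\le i$ and $f_{W_0}(x)\le i$. Moreover, either $\psi_W(y)>i$, or $y\in W_0$ and $f_{W_0}(y)>i$. So the pair crosses wall $i$ of $\psi_W$ or of $f_{W_0}$. If $i>s$, it crosses wall $i$ of $\psi_W$ or of $f_{W_1}$, by the symmetric argument. By induction, an edge crossing wall $i$ of $f$ crosses wall $i$ of $\psi_W$ for some ancestor $W$ of leaf $i$. Summing $|W|^{1-1/d}$ over these ancestors gives property 2.

*Jumps.* If $x$ and $y$ fall under the same case of the definition, then $|f_W(x)-f_W(y)|$ is at most the larger of the corresponding differences for $\psi_W$ and for the child. Otherwise, after naming them suitably,
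$$\psi_W(x)\le f_W(x)<f_W(y)\le\psi_W(y).$$
So $\operatorname{osc}_ef\ge2$ implies $\operatorname{osc}_e\psi_W\ge2$ at one of the $O(k)$ inner nodes. This gives property 3. ∎

Inside the layers we need orderings of small stretch. For planar grids we use [3, Theorem 8]:

**(P)** For every $\eta\ge1$, an $n$-vertex planar graph has a set of $O(n\log n/\eta)$ vertices whose removal leaves a graph with an ordering of maximum stretch $O(\eta\log^3n)$.

*Proof of part (a) of the Main Theorem.* Every induced subgrid $H$ with $n\le S^2$ vertices satisfies
$$\lambda_{S/300}(H)=O(nS^{-\kappa}),\qquad\kappa=\frac1{d-1}-\frac1{2d+1}.\tag{7}$$
For $d\ge3$ this follows from Theorem 8, because
$$\frac1{d-1}-\frac d{d^2-d+1}=\frac1{(d-1)(d^2-d+1)}\le\frac1{2d+1}.$$
For planar grids $\kappa=4/5$, and (P) with $\eta=cS/\log^3S$ gives the stronger bound $O(n\log^4S/S)$.

Let $m=(\gamma S)^{d/(d-1)}$, with a constant $0<\gamma\le1$ to be chosen, and let $k=\lceil S^{1/(2d+1)}\rceil$. Partition $V$ by Lemma 7, and apply the Layering Theorem to each piece. Evaluate the pieces one after another, the layers of each piece in increasing order, and each layer in the order given by (7).

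Call a vertex *exceptional* if it has a neighbor in another piece, or a neighbor two or more layers away in its own piece. The number of exceptional vertices is
$$O\bigl(Nm^{-1/d}+(N/m+1)k^{2d+1}\bigr)=O(NS^{-1/(d-1)}+S).$$

Put a vertex in the second class if it has a neighbor in another layer of its piece, or an edge of stretch greater than $S/300$ within its layer. Put all other vertices in the first class. The number of second-class vertices in one layer is
$$O\bigl(m^{1-1/d}+(m/k)S^{-\kappa}\bigr)=O(\gamma S),$$
with a constant independent of $\gamma$. Choose $\gamma$ so that this is at most $S/300$.

Let $v$ be a vertex that is not exceptional. If it is in the first class, all its edges have stretch at most $S/300$, so it is short. If it is in the second class, its lifetime lies within three consecutive layers, so again it is short. Lemma 4 with $p=2$ completes the proof. ∎

### 4.5. A Well-Shaped Grid Unfriendly to Full Associativity

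We construct a grid in which a fine network and a coarse network interpenetrate. The fine network makes the grid expensive to cut, and the coarse one keeps distances short.

**Theorem 12.** *Let $d\ge3$ and $b\ge1$. There are arbitrarily large triangulations $G$ of a $d$-dimensional cube, with aspect ratios bounded in terms of $d$ alone, such that $\lambda_b(G)=\Omega(Nb^{-d/(d^2-d+1)})$.*

*Proof.* *One cell.* Let $L\ge4$ be a power of two. In the *cell* $[0,L]^d$, let $F$ be the set of points having at least $d-1$ coordinates in $[L/4,3L/4]$. Let $\ell(x)$ be the distance from $x$ to $F$ in the maximum norm. Starting from the cell, split into $2^d$ equal cubes every cube of side $s>1$ whose distance from $F$ is less than $s$. A final cube of side $s$ containing $x$ satisfies
$$\tfrac14\max(1,\ell(x))\le s\le\max(1,\ell(x)).$$
In particular, the sides of touching cubes differ by a factor of at most 4.

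Consider the relatively open faces of the final cubes that are minimal under inclusion. They partition the cell, and the boundary of each is a union of boundedly many others. Triangulate them in order of increasing dimension, by coning each boundary from the center of the face. Up to scaling, the simplices come from a finite list depending only on $d$. The triangulation is symmetric under the reflections $x_j\mapsto L-x_j$, so its translates fit together. It has the following properties.

- The cell has $\Theta(L^d)$ vertices, and $\Theta(L^d)$ of them are interior. Its graph has diameter $O(L)$, since an axis-parallel segment meets $O(L)$ final cubes.
- In each coordinate direction, at least $(L/2)^{d-1}$ integer lines cross the cell inside $F$. They are disjoint paths of the grid.
- Each edge of the cube $[0,L]^d$ is a path of $O(1)$ grid edges, because $\ell\ge L/4$ on it. This is where $d\ge3$ is used.

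*A block.* Put $A=L^{d-1}$, and assemble $A^d$ cells into a cubic block. A *row* is a line of $A$ cells. Fix an ordering, and let $X$ be the set of edges of stretch greater than $b$. Suppose $|X|\le\varepsilon A^d$, for a small constant $\varepsilon$.

Call a cell *clean* if it contains no edge of $X$. Call a row *good* if it contains fewer than $(L/2)^{d-1}$ of them. The proportion of cells that are not clean is $O(\varepsilon)$. So is the proportion of rows in each direction that are not good.

*Distances in a good row.* Let $x$ and $y$ lie in clean cells of a good row. One of the integer lines of the row avoids $X$, so some path $P'$ in the row joins $x$ to $y$ and avoids $X$. There is also a path $P$ of length $O(L+A)=O(A)$ in the row, which follows the edges of the cells but may meet $X$.

The row is a triangulated box. Hence, modulo 2, $P+P'$ is the sum of the boundaries of a set of triangles in the row. Let $Z$ be the part of this sum contributed by triangles having an edge in $X$. Then $Z$ has $O(A)$ edges. The edge set $P+Z$ equals $P'$ plus the other boundaries, so it avoids $X$. For $x\ne y$, its only vertices of odd degree are $x$ and $y$. Thus $x$ and $y$ are at distance $O(A)$ in $G-X$.

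*Counting.* Choose two cells independently and uniformly, and pass from one to the other by changing one coordinate at a time. Each of the $d+1$ cells so obtained is uniformly distributed, and so is each of the $d$ rows used, among the rows of its direction. For small $\varepsilon$, they are all clean or good with probability at least $1/2$.

Hence some vertex is within distance $O(A)$, in $G-X$, of all the vertices of half the cells. These $\Omega(L^dA^d)$ vertices lie within $O(Ab)$ steps of it, so
$$b\ge cL^dA^{d-1}=cL^{d^2-d+1}.$$
Take the least admissible $L$ that violates this inequality. Then every ordering has
$$|X|>\varepsilon A^d=\Omega(NL^{-d})=\Omega(Nb^{-d/(d^2-d+1)}).$$
For larger examples, assemble blocks into a larger cube and apply the argument to each. An edge belongs to at most $2^d$ blocks. ∎

Theorem 12 and Lemmas 1 and 2 prove part (d) of the Main Theorem.

## 5. Related Work and Conclusions

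The order $NS^{-1/(d-1)}$ for structured grids goes back to [8], and Hupp and Jacob [10] refined it in the external memory model. For unstructured grids, the bounds of [7] come from covering by cache-sized sets, and the separators of [13, 14] extend such coverings to well-shaped meshes. Bender, Kuszmaul, Teng and Wang [1] obtained $O(1+N/w)$ memory transfers on these meshes when $S=\Omega(w^d)$, degrading to order $NS^{-1/d}$ for smaller caches. Their layouts are independent of the cache parameters, and ours are not.

The closest work on orderings is that of Distel, Dujmović, Joret, Micek, Morin and Wood [3]. Combined with Lemma 7 and (1), their theorem gives $O(N\log^4S/S)$ replacement misses on planar grids. Part (a) removes the logarithms on large grids when $z\ge2$. We do not determine the exact order for planar grids when $z=1$. Dvořák and Wood [4] reach separator-sized parts with $O(\log\log n)$ nested levels, and show that nesting alone needs that many. The Layering Theorem is what allows us to use only two classes.

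Several tools are borrowed. Deriving cuts from a bound on $d$-th powers follows [13, 14]. Ordering by a random projection is due to Feige [6]. The Fourier estimate in Proposition 9 adapts the proof that measures of dimension above two have bounded projections on almost every line [12]. The modulo 2 argument in Theorem 12 follows an idea of Timár [15].

For fixed line length and LRU caches of at least 100 lines, we have determined the worst-case order of replacement misses on large well-shaped triangulations of convex bodies, for every $d\ge3$ and every associativity. With two or more cache sets these grids are as efficient as structured grids, and so are bounded-degree planar grids. With one set the triangulations can be worse by a power of $S$.

## Appendix: Planar Graphs in Blowups of Bounded Pathwidth

The $b$-blowup of a graph replaces each vertex by a clique of size $b$ and each edge by a complete bipartite graph. Distel, Dujmović, Eppstein, Hickingbotham, Joret, Micek, Morin, Seweryn and Wood asked whether every $n$-vertex planar graph lies in an $O(\sqrt n)$-blowup of a graph of bounded pathwidth. The question is recorded in [3, Section 1.4], where it is answered up to a factor $\log^2n$. The Layering Theorem removes that factor, with no assumption on degrees.

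**Proposition 13.** *Every $n$-vertex planar graph $G$ is contained in an $O(\sqrt n)$-blowup of a graph of pathwidth at most 4.*

*Proof.* We may ignore isolated vertices and assume that $n$ is large. Represent $G$ by tangent discs. Form a hypergraph whose vertices are the tangency points of the edges of $G$, and whose edges are the discs. It has at most $3n$ vertices, each of degree 2. The proof of Lemma 6, with (3), shows that it has cutoffs in dimension 2. Theorem 11, with $m=3n$ and $k=\lceil n^{1/10}\rceil$, now assigns an integer label to each edge of $G$.

Let $X$ consist of the vertices of $G$ incident to two labels differing by at least 2. Let $Y_i$ consist of those whose incident labels are exactly $i$ and $i+1$, and $Z_i$ of those whose only incident label is $i$. Then $|X|=O(k^5)=O(\sqrt n)$, $|Y_i|=O(\sqrt n)$ and $|Z_i|=O(n^{9/10})$.

By (P), we can move $O(\sqrt n)$ vertices from $Z_i$ to $Y_i$ so that the rest of $Z_i$ has an ordering of maximum stretch $O(\sqrt n)$. Cut this ordering into intervals $Z_{i,j}$ of size $O(\sqrt n)$, so that its edges join equal or consecutive intervals. Take the bags
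$$\{X,\ Y_{i-1},\ Y_i,\ Z_{i,j},\ Z_{i,j+1}\}$$
in lexicographic order of $(i,j)$, allowing empty parts so that every $i$ has a bag. An edge labeled $i$ has its ends in $X\cup Y_{i-1}\cup Y_i\cup Z_i$. So the bags form a path decomposition of width 4 of the graph obtained by contracting the parts. ∎
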